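\documentclass[11pt]{amsart}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ExpSpace}{\textsc{ExpSpace}}

\begin{document}

\title[Deviator Detection without Common Knowledge]{Deviator Detection
without Common Knowledge \\[1ex]
\footnotesize\mdseries
The undiscounted folk theorem against an informed deviator}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
To punish a deviation in a repeated game, the other players have to find out
who deviated and then act together. Under private monitoring they can do so
only through the game itself, whose signals the deviator may forge or jam. We
determine when this is possible against an \emph{informed} deviator, who knows
all past signals and coin tosses. The monitoring structure is finite and
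stateless but otherwise arbitrary, and it may be noisy. There are at least
three players, each with at least two actions, and there is no cheap talk or
correlation device.

We show that the undiscounted Nash folk theorem, with pure minmax levels,
holds for all payoff functions exactly when every group of players that two
suspects can isolate is able to tell their deviations apart. This condition is
decidable in polynomial time, and it can hold even when the identity of the
deviator cannot be made common knowledge. Against ordinary deviators it
remains sufficient, and without noise it characterises the pure-strategy folk
theorem. We also characterise when a given action profile can be enforced.
That question is \ExpSpace-complete without noise and undecidable with noise.
The same method characterises the finite memoryless networks that allow
randomised Byzantine agreement against a full-information adversary.
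\end{abstract}

\maketitle

\section{Introduction}

Farmers who share an irrigation canal keep to their quotas because whoever
takes too much can be shut out by the others. The threat is easier to make
than to carry out. Only some neighbours notice the lower water level, they may
put it down to the weather, and their warnings travel through a village in
which the culprit also talks. A sanction applied by half of the village may
even suit him. Distributed systems meet the same difficulty when a faulty
process has to be exposed over a network that it can jam.

Folk theorems turn such threats into equilibria. Berwanger and
Ramanujam~\cite{BR17} proposed to treat the underlying task as a synthesis
problem: construct strategies under which the identity of any deviator becomes
common knowledge among the others. They proved this undecidable for games with
a hidden state, and outlined a procedure for games with an observed state,
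which we do not use. Their aim was a tool for constructing equilibria. We take
up the question behind that aim. Which monitoring structures allow a deviator
to be punished, and what do the players need to know in order to do it?

Exact answers are available for special structures. If each player sees the
actions of his neighbours in a graph, the folk theorem holds for all payoffs
exactly when the graph is two-connected~\cite{RT98}. Pure equilibria under a
deterministic public signal are described in~\cite{Tom98}, and both settings
have algorithmic counterparts~\cite{Bou18,BT19}. Under noise, much is known
when signals are public~\cite{FLM94}, when players can make public
announcements~\cite{KM98}, or when they have a mediator~\cite{RT04}. Without
such help, Sugaya~\cite{Sug22} proved a folk theorem under generic conditions
on sufficiently rich signals. His result concerns the stronger notion of
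discounted sequential equilibrium, but the conditions are only sufficient. We
know of no earlier necessary and sufficient condition that covers arbitrary
noisy private monitoring without an outside means of communication or
correlation.

We give such a condition for undiscounted repeated games with at least three
players, each having at least two actions. The deviator is taken to be
\emph{informed}: he knows the private histories of the others, though not
future noise or coin tosses. This is the full-information adversary of
distributed computing. In game-theoretic terms, we ask for Nash equilibria
that survive any leak of private information, a requirement related to
belief-freeness~\cite{EHO05}. With pure strategies and noiseless signals, as
in~\cite{BR17}, the requirement holds automatically.

The condition concerns two suspects and a group of other players. The suspects
\emph{isolate} the group if they can make any two behaviours of the remaining
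players look alike to it, one suspect acting in each scenario. The group
\emph{identifies} the suspects if, at a commonly known action profile, its
pooled signals distinguish any deviation of one from all behaviours of the
other. Our main result, Theorem~\ref{thm:folk}, says that the folk theorem
against informed deviators holds for all payoffs exactly when every isolated
group identifies its suspects. For the group of all players other than the
suspects, identification is close to the condition of Kandori and
Matsushima~\cite{KM98}. The theorem tells which further groups must satisfy it
once public announcements are taken away. The condition can be checked by
polynomially many linear programs, and finite-state approximate equilibria can
be synthesised.

Common knowledge of the deviator turns out to be unnecessary, even without
noise. It is enough to attain mutual knowledge of a high finite order, and to
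start punishing when this order exceeds the number of stages left to play.

The main result follows from a characterisation of the action profiles that
can be enforced against given gains from deviation (Theorem~\ref{thm:detect}).
This finer question is much harder: it is \ExpSpace-complete without noise and
undecidable with noise (Theorem~\ref{thm:hard}).

Our method also settles when randomised Byzantine agreement is possible over a
finite synchronous memoryless network in the full-information model
(Theorem~\ref{thm:agree}). Tight conditions were known for undirected and
directed graphs and for multicast channels~\cite{Dol82,TV12,KV21}, and a
related one-way problem was solved for noisy broadcast channels~\cite{SNP22}.
By contrast, deterministic solvability of general Byzantine tasks is
undecidable~\cite{Rez26}.

Several of our tools come from this literature. The impossibility proofs are
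scenario arguments in the style of Fischer, Lynch, and Merritt~\cite{FLM86}.
Graded outputs appear in~\cite{FM97,CFF05}, and levels of knowledge are used
for randomised coordinated attack in~\cite{VL96}. Isolation extends the
criterion of Kiefer and Wolfowitz~\cite{KW62} for a jammed channel with one
sender and one receiver. The central new step is a converse to the scenario
arguments (Theorem~\ref{thm:reveal}): on every monitoring structure, one
protocol defeats all scenarios of bounded length except those that satisfy an
explicit one-round condition.

\section{Games}

There is a set $I$ of $n\ge 3$ players. For a profile $z=(z^i)_{i\in I}$ and a
set $K\subseteq I$, we write $z^K$ for the restriction to $K$ and $z^{-K}$ for
the rest. The set of distributions on a finite set $X$ is $\Delta(X)$, and an
element is identified with its point mass. Distances between distributions are
measured in the $\ell_1$-norm.

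\paragraph{Game structure.}
Each player $i$ has a finite set $A^i$ of at least two actions and a finite
set $B^i$ of observations. Let $A$ and $B$ be the sets of profiles. A
\emph{monitoring structure} is a map $\gamma\colon A\to\Delta(B)$. In each
round the players choose a profile $z$, an observation profile is drawn from
$\gamma(z)$, and each player receives his component, which includes his own
action. There is no other way to communicate. The structure is
\emph{noiseless} if every $\gamma(z)$ is a point mass.

For $F\subseteq I$ and $x\in\Delta(A^F)$, put
$\gamma(x,z^{-F})=\sum_c x(c)\,\gamma(c,z^{-F})$. A superscript, as in
$\gamma^K$, denotes the marginal on $B^K$. In algorithmic statements, all data
are rational and $\gamma$ is given as a table, whose size is at least
$|A|\ge 2^n$.

Before the first round and after every round, each player privately draws an
independent uniform number in $[0,1]$. A \emph{strategy} maps his past
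observations and draws measurably to an action. It is \emph{pure} if it
ignores the draws. An \emph{informed deviation} of a set $F$ of players
chooses, in each round, a distribution on $A^F$ as a function of the past
actions, observations, and draws of \emph{all} players. The players outside
$F$ are called \emph{honest}. Following the prescribed strategy counts as a
deviation too.

\paragraph{Equilibria.}
Let $u\colon A\to\mathbb{R}^I$ be a payoff function. Payoffs are not observed,
unless $\gamma$ reveals them. A vector $v$ is a \emph{robust equilibrium
payoff} if, for every $\eps>0$, there are a finite horizon and a strategy
profile such that
\begin{itemize}
\item the expected average payoff of each player $i$ is within $\eps$
of~$v^i$, and
\item no informed deviation of a single player $i$ gives him an expected
average payoff above $v^i+\eps$.
\end{itemize}
Restarting the profile periodically gives an $O(\eps)$-equilibrium of every
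sufficiently long or sufficiently patient repetition. If deviations are
restricted to ordinary strategies, we obtain the \emph{ordinary} equilibrium
payoffs of the undiscounted game, also called uniform (see~\cite{RT11}). If
all strategies are moreover pure, we obtain the \emph{pure} equilibrium
payoffs.

A vector $v$ is \emph{feasible} if it lies in the convex hull of $u(A)$. It is
\emph{individually rational} if $v^i\ge\min_{z^{-i}}\max_{z^i}u^i(z)$ for
all~$i$. An informed deviator can predict the next actions of the others, so
every robust equilibrium payoff has both properties. We say that $\gamma$
\emph{supports the folk theorem} if the converse holds for every~$u$.

\section{Deviator detection}

Fix an agreed profile $a\in A$ and \emph{gains} $g^i\colon A^i\to\mathbb{R}$
with $g^i(a^i)=0$, extended linearly to $\Delta(A^i)$. A payoff function $u$
has \emph{gains at most $g$} at $a$ if $u^i(c,a^{-i})-u^i(a)\le g^i(c)$ for
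all $i$ and~$c$.

A \emph{detection scheme} for $(a,g)$, of order $m$ and precision $\eps$, is a
protocol of the following form. In a \emph{main phase} of $T$ rounds,
everybody is to play $a$. After at most $\eps T$ further rounds, each player
gives every other player a \emph{grade} in $\{0,\dots,m\}$, based on his own
observations and draws. For each player $i$ and each informed deviation
of~$i$, with probability at least $1-\eps$, the grades given by the honest
players must satisfy:
\begin{enumerate}[(D1)]
\item every player other than $i$ receives only grade $0$;
\item the grades of $i$ differ by at most one;
\item if $g^i(x)\ge\eps$, where $x$ is the empirical distribution of the
actions of $i$ in the main phase, then all grades of $i$ equal $m$.
\end{enumerate}

Next we describe the obstructions. A \emph{chain} of length $L\ge1$ is a
sequence
\[
 (F_0,K_1,F_1,\dots,K_L,F_L)
\]
of sets of players in which each $K_\ell$ is nonempty and disjoint from
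$F_{\ell-1}\cup F_\ell$. We think of $L+1$ \emph{worlds}. The players in
$F_\ell$ deviate in world~$\ell$, and the members of the \emph{link} $K_\ell$
are unable to distinguish worlds $\ell-1$ and~$\ell$.

An \emph{assignment} is a sequence $z_0,\dots,z_L\in A$ such that $z_{\ell-1}$
and $z_\ell$ agree on $K_\ell$. A \emph{response} to it is a sequence of mixed
actions $x_\ell\in\Delta(A^{F_\ell})$ with
\begin{equation}\label{eq:link}
 \gamma^{K_\ell}\bigl(x_{\ell-1},z_{\ell-1}^{-F_{\ell-1}}\bigr)
 =\gamma^{K_\ell}\bigl(x_\ell,z_\ell^{-F_\ell}\bigr)
 \qquad(1\le\ell\le L).
\end{equation}
The coordinates $z_\ell^{F_\ell}$ play no role here. The chain is
\emph{stable} if every assignment has a response. A segment of a stable chain
is stable, since its assignments can be extended by repeating the end
profiles.

An \emph{alibi} for player $i$ is a stable chain with
$F_0=\dots=F_{L-1}=\{i\}$ and $F_L=\{k\}$ for some $k\ne i$. It \emph{covers}
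$x\in\Delta(A^i)$ at $a$ if the constant assignment $(a,\dots,a)$ has a
response with $x_0=x$.

\begin{theorem}\label{thm:detect}
For every monitoring structure, profile $a$, and gains $g$, the following are
equivalent.
\begin{enumerate}[(i)]
\item No alibi for any player $i$ covers at $a$ a mixed action $x$ with
$g^i(x)>0$.
\item For all $m\ge1$ and $\eps>0$, and all sufficiently large $T$, there is a
detection scheme for $(a,g)$ of order $m$ and precision $\eps$ with a main
phase of $T$ rounds.
\item Whenever $u$ has gains at most $g$ at $a$ and $u(a)$ is individually
rational, $u(a)$ is a robust equilibrium payoff.
\end{enumerate}
\end{theorem}

We prove that (ii) implies (iii) and that (iii) implies (i) in the next two
subsections. The remaining implication is proved in Section~\ref{sec:reveal}.

\subsection{Grim trigger as a countdown}

Honest players may assign different grades, so a fixed threshold for
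punishment could leave them divided for ever. We let the threshold decrease
with time.

\begin{lemma}\label{lem:countdown}
Let $u$ be a payoff function, and let $A_*$ be a set of profiles $a$ that
satisfy (ii) for the gains $g^i(c)=u^i(c,a^{-i})-u^i(a)$. Then every
individually rational $v$ in the convex hull of $u(A_*)$ is a robust
equilibrium payoff.
\end{lemma}

\begin{proof}
Assume $|u^i|\le1$ and fix $\eps>0$. Choose a periodic sequence
$a_1,a_2,\dots$ in $A_*$, of period $P$, whose average payoff is within $\eps$
of $v$ in each coordinate. Let $m\ge(2P+4)/\eps$ be a multiple of $P$, and put
$\eps'=\eps/m$. The play consists of $m$ blocks. In block $b$, the players run
a detection scheme for $a_b$ of order $m$ and precision $\eps'$. We use a
common $T$ and pad the blocks to equal length.

The first player to whom $j$ gives a positive grade becomes his
\emph{suspect}, with ties broken arbitrarily, and remains so. The \emph{level}
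of $j$ is the highest grade he has given to his suspect, or $0$ if he has
none. If his level exceeds $m-b$ after block $b$, player $j$ \emph{triggers}:
from then on he plays his part of a fixed minmax profile against his suspect.

Suppose nobody deviates. For any $j$ and $k$, we may apply (D1) with some
$i\notin\{j,k\}$. Hence all grades in all blocks are $0$ with probability at
least $1-n\eps$, and the expected payoff is within $O(n\eps)$ of~$v$.

Now fix an informed deviation of $i$. Let $\tau$ be the first block after
which an honest player triggers, with $\tau=m$ if there is none. Whether
$b\le\tau$ is determined at the start of block $b$, and in these blocks all
honest players follow the scheme. So (D1)--(D3) hold in all blocks $b\le\tau$
with probability at least $1-\eps$. Consider a play in this event.

In a block $b<\tau$, no honest player gives grade $m$, for he would trigger.
By (D3), the average payoff of $i$ in this block is at most $u^i(a_b)+3\eps'$.
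If $\tau<m$, some honest player has level at least $m-\tau+1$ after
block~$\tau$. By (D1) and (D2), all honest players then have level at least
$m-\tau\ge1$ and suspect $i$. Whatever happens in block $\tau+1$, they have
all triggered by its end, and from then on $i$ gets at most $v^i$ per round.

Allowing for one incomplete period and for the blocks $\tau$ and $\tau+1$, the
average payoff of $i$ is at most
\[
 v^i+\eps+3\eps'+(2P+4)/m\le v^i+5\eps .
\]
Its expectation over all plays is therefore at most $v^i+7\eps$.
\end{proof}

A scheme for $g$ is also a scheme for any smaller gains. Thus the case
$A_*=\{a\}$ shows that (ii) implies (iii).

\subsection{Alibis as attacks}

The links of a stable chain can be maintained for ever, whatever the honest
players do.

\begin{lemma}\label{lem:couple}
Fix a stable chain and a response to each of its assignments. Let
$s_0,\dots,s_L$ be strategy profiles such that $s_{\ell-1}$ and $s_\ell$ agree
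on $K_\ell$. There are $L+1$ jointly distributed plays such that:
\begin{itemize}
\item play $\ell$ is distributed as the outcome of $s_\ell$ against an
informed deviation of $F_\ell$;
\item the members of $K_\ell$ have the same observations and draws in plays
$\ell-1$ and $\ell$;
\item in each round, given the joint past, the deviators follow the fixed
response to the assignment formed by the honest actions, completed by fixed
default actions.
\end{itemize}
\end{lemma}

\begin{proof}
Proceed round by round. The members of a link have equal private histories in
its two worlds, so the honest actions form an assignment. The response
determines, in each world, a law for the deviators' action and the
observations. Sample from this law in world~$0$. For $\ell=1,\dots,L$ in turn,
sample from the law of world $\ell$, conditioned on $K_\ell$ observing what it
observed in world $\ell-1$. By \eqref{eq:link}, each world gets the correct
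marginal. The random draws, including the initial ones, are copied on $K_\ell$
and sampled afresh elsewhere.

Play $\ell$ taken alone is generated by the informed deviation that uses the
conditional expectation of $x_\ell$ given the past of that play.
\end{proof}

\begin{proof}[Proof that (iii) implies (i)]
Suppose an alibi for $i$, with last deviator $k$, covers $x$ at $a$, where
$g^i(x)>0$. Let $G$ bound all gains in absolute value. Choose a profile $p$
with $p^j\ne a^j$ for every $j$. For a large number $M>G$, define
\[
 u^i(z)=\begin{cases} g^i(z^i)&\text{if }z^{-i}=a^{-i},\\
 0&\text{if }z^{-i}=p^{-i},\\ M&\text{otherwise,}\end{cases}
 \qquad
 u^j(z)=\begin{cases}\min\{g^j(z^j),0\}&\text{if }z^{-j}=a^{-j},\\
 M&\text{otherwise,}\end{cases}
\]
for $j\ne i$. Then $u$ has gains at most $g$, and $u(a)=0$ is individually
rational.

Suppose a profile $s$ holds every informed deviator to at most $\eps\le1$.
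Apply Lemma~\ref{lem:couple} with all $s_\ell=s$, with default actions
from~$a$, and with the covering response for the assignment $(a,\dots,a)$.
Call a round \emph{bad} in a world if the deviator of that world receives $M$.
In each world, the expected fraction of bad rounds is at most $(G+1)/M$.

Consider a round that is bad in no world. This event depends only on the
honest actions. In world $L$, the honest players play $a^{-k}$. So the members
of $K_L$ play as in $a$ in world $L-1$. The honest profile there is then not
$p^{-i}$, and hence it is $a^{-i}$. Continuing down the chain, the assignment
is $(a,\dots,a)$, and $i$ has conditional expected payoff $g^i(x)$ in
world~$0$.

With $\beta=(L+1)(G+1)/M$, his expected average payoff in world~$0$ is thus at
least $(1-\beta)g^i(x)-\beta G$. For large $M$, chosen independently of $\eps$
and the horizon, this exceeds $g^i(x)/2$. So $0$ is not a robust equilibrium
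payoff.
\end{proof}

If every player has three actions, the counterexample can be made strictly
individually rational. Choose $q^j\notin\{a^j,p^j\}$ for all $j$. Give $i$ the
payoff $-1$ against $p^{-i}$, and each $j\ne i$ the payoff $-1$ against
$q^{-j}$. A round with $q^{-k}$ in world $L$ is bad in world $L-1$, so the
same proof applies, taking $G\ge1$.

\subsection{General undecidability}

Each alibi can be checked by linear programming, but its length is unbounded.
We show that an alibi can carry the run of an automaton. Indistinguishability
chains are used for computation in a similar spirit in~\cite{BvdB15}.

\begin{theorem}\label{thm:hard}
Given $\gamma$, $a$, and $g$, it is undecidable whether condition (i) of
Theorem~\ref{thm:detect} holds. For noiseless $\gamma$ the problem is
\ExpSpace-complete, and the lower bound holds with eight players.
\end{theorem}

We use automata with a state set $Q$, an initial state $q_0$, two alphabets
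$\Sigma$ and $Y$, a set $E$ of choices, a transition function
$\tr\colon Q\times\Sigma\times Y\times E\to\Delta(Q)$, and a set
$\Phi\subseteq\Delta(Q)$. All these sets are finite. A pair
$(w,y)\in\Sigma^N\times Y^N$ is \emph{accepted} if there are
$\nu_1,\dots,\nu_N\in\Delta(Q\times E)$ such that, with $\mu_0=q_0$ and
\[
 \mu_\ell=\sum_{q,e}\nu_\ell(q,e)\,\tr(q,w_\ell,y_\ell,e),
\]
each $\nu_\ell$ has marginal $\mu_{\ell-1}$ on $Q$, and $\mu_N$ lies in the
convex hull of $\Phi$. A nonempty word $w$ is \emph{universal} if $(w,y)$ is
accepted for every $y$ of the same length.

\begin{lemma}\label{lem:automata}
The existence of a universal word is undecidable. It is \ExpSpace-hard when
$|\Sigma|=2$ and all values of $\tr$ and all elements of $\Phi$ are point
masses.
\end{lemma}

\begin{proof}
It is undecidable whether a rational probabilistic automaton accepts some word
with probability at least a given rational threshold~\cite{Paz71,GO10}. Take
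$Y$ and $E$ to be singletons, and let $\Phi$ be the vertex set of the polytope
of distributions that reach the threshold. The empty word can be checked
separately.

With point masses, we have ordinary nondeterministic automata, and the claim
is a variant of a theorem of Haase and Pi\'orkowski~\cite{HP23}. We reduce
from the \ExpSpace-hard problem of tiling a corridor of width $2^d$, with $d$
in unary and the first and last tiles prescribed~\cite[Lemma~3.3]{HP23}. The
word $w$ lists the cells row by row, each as a $d$-bit column number followed
by a binary tile code. A word $y$ over $\{1,\dots,d\}\times\{0,1\}$ names a
bit position in its first letter and marks some cells. An automaton of
polynomial size checks:
\begin{itemize}
\item the format, the first and last cells, and the horizontal constraints;
\item that the named bit of the column number is always updated as in an
increment modulo $2^d$;
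\item if exactly two cells are marked and they lie in consecutive rows, that
their tiles match vertically or their column numbers differ at a guessed
position.
\end{itemize}
The universal words are exactly the encodings of tilings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given an automaton, we use players $D$, $S$, $U$ and \emph{relays} $r_*$ and
$r_{\sigma,b}$, for $\sigma\in\Sigma$ and $b\in\{0,1\}$. Their actions are as
follows.
\begin{itemize}
\item Each relay chooses a bit.
\item Player $U$ chooses a letter $y\in Y$ and a bit $t$, the \emph{tag}.
\item Player $D$ chooses two bits, a \emph{flag} and a \emph{switch}, and a
command. The command is either idle or a tuple $(r,r',q,e,t')$. Here $r$ and
$r'$ are distinct relays, the \emph{entry} and the \emph{exit}, and $q\in Q$,
$e\in E$, $t'\in\{0,1\}$. We require $r'\ne r_*$, and $q=q_0$ if $r=r_*$.
\item Player $S$ chooses a switch and a command, which is either idle or a
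pair $(\varphi,t')\in\Phi\times\{0,1\}$.
\end{itemize}
The command of $D$ is in force if the switches agree, and that of $S$
otherwise. A non-idle command in force \emph{addresses} some relays. The
command $(r,r_{\sigma,b},q,e,t')$ sends $(q,t')$ to the entry and $(q',t)$ to
the exit, where $q'$ is drawn from $\tr(q,\sigma,y,e)$. The command
$(\varphi,t')$ sends $(q,t')$ to all relays except $r_*$, where $q$ is drawn
from $\varphi$. An addressed relay observes his action, the pair sent to him,
and, unless he is $r_*$, the flag. Every other player observes the whole
action profile.

Let $a$ be any profile with flag $0$. The gain of $D$ is the flag, and all
other gains are $0$. We claim that (i) fails exactly when a universal word
exists.

Let $w$ be universal, of length $N$. Take the links $\{r_*\}$ and
$\{r_{w_\ell,\,\ell\bmod2}\}$, for $\ell=1,\dots,N$, in this order. The
deviator is $D$ in worlds $0,\dots,N$ and $S$ in world $N+1$. Given an
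assignment, let $(y_\ell,t_\ell)$ be the action of $U$ in world $\ell$, and
let $\nu_1,\dots,\nu_N$ witness that $(w,y_1\dots y_N)$ is accepted. Each
deviator sets his switch so that his own command is in force.

In world $0$, player $D$ uses flag $1$ and sends $(q_0,t_0)$ to $r_*$. In
world $\ell\in\{1,\dots,N\}$, he copies the flag of world $N+1$, uses the
adjacent links as entry and exit, draws $(q,e)$ from $\nu_\ell$, and sets
$t'=t_{\ell-1}$. In world $N+1$, player $S$ sets $t'=t_N$ and draws $\varphi$
with mean $\mu_N$. This is a response. So the chain is an alibi, and it covers
a deviation with gain~$1$.

Conversely, take a shortest alibi for $D$ that covers a deviation with
positive gain. Its consecutive links are disjoint. Otherwise we could delete
world $\ell$ and link its neighbours by $K_\ell\cap K_{\ell+1}$: every
assignment of the shorter chain extends to the original one, and responses
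restrict. By \eqref{eq:link}, the probability of flag $1$ is preserved across
every link other than $\{r_*\}$. In the covering response it is positive in
the first world and zero in the last. So some link is $\{r_*\}$. Passing to a
final segment, we have a stable chain with $K_1=\{r_*\}$.

Consider any assignment in which $S$ is always idle, $D$ is idle in the last
world, and, across each link, every relay outside the link changes his bit and
$U$, if outside the link, changes his tag. Fix a response. If no action
profile has positive probability on both sides of a link, its members must be
addressed with probability one on both sides, for otherwise they would see the
difference. We show by induction that each $K_\ell$ consists of a single relay
$r_\ell$, who for $\ell<L$ is surely the entry of a command in force in
world~$\ell$.

Across the first link, some relay who is honest on both sides changes his bit.
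So $r_*$ is surely addressed in world~$1$, necessarily as the entry. In
particular, $L>1$.

Assume the claim for some $\ell<L$. Then $r_\ell\notin K_{\ell+1}$. Worlds
$\ell$ and $\ell+1$ share no action profile: if $\ell+1<L$, then $r_\ell$
changes his bit, and if $\ell+1=L$, then $D$ is idle in only one of them. So
$K_{\ell+1}$ consists of a single relay $r_{\ell+1}$, who is surely the exit
in world $\ell$ and sees its tag. If $\ell+1<L$, the next world has the other
tag and $S$ is idle, so $r_{\ell+1}$ must be the entry there. If $\ell+1=L$,
he must be addressed by $S$. This completes the induction.

The relays $r_2,\dots,r_L$ spell a nonempty word $w$. Equations
\eqref{eq:link} say that the laws of $(q,e)$ in worlds $1,\dots,L-1$ witness
acceptance of $w$ together with the letters of $U$ in these worlds. Since $U$
is in no link, these letters are arbitrary, and $w$ is universal. The claim
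follows, and Lemma~\ref{lem:automata} gives both lower bounds.

For the upper bound, let $\gamma$ be noiseless. Any action in the support of
$x_0$ in a response extends to a pure response, by choosing matching actions
in the supports of $x_1,x_2,\dots$ in turn. So pure responses suffice. Guess
$i$, an action $c$ with $g^i(c)>0$, and then the chain, one link at a time.
Each assignment of the current prefix determines a pair, consisting of its
last profile and the set of actions that end a pure response to it. Store the
set of all these pairs. Store separately the set of actions that end a pure
response to $(a,\dots,a)$ starting with~$c$. These data can be updated link by
link in exponential space. Accept if none of the action sets is empty after
the last link. Savitch's theorem completes the proof.
\end{proof}

\section{Breaking unstable chains}\label{sec:reveal}

We now construct a protocol that breaks every short chain that is not stable.
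It does not route or decode messages. The players try out sufficiently many
ways of turning what they have seen into actions.

Each player starts with an \emph{input} of $\lambda$ bits. His \emph{record}
is his input together with his observations so far. A \emph{run} consists of a
set $F$ of deviators, the inputs of the others, and a sequence of action and
observation profiles that has positive probability under some deviation
of~$F$. Two runs are \emph{adjacent} if some player is honest in both and ends
them with the same record.

\begin{theorem}\label{thm:reveal}
Fix $\gamma$ and $L\ge1$. There are constants $C,\kappa>0$ such that, for all
$\lambda,R\ge1$, there are a pure protocol of at most $C\lambda R^{nL+1}$
rounds and a set of \emph{typical} runs with the following properties.
\begin{enumerate}[(a)]
\item For all inputs and all informed deviations of any set of players, the
run is atypical with probability at most $C\lambda R^{nL+1}e^{-\kappa R}$.
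\item Let $h_0,\dots,h_N$, with $1\le N\le L$, be typical runs, each adjacent
to the next. Then there are distinct indices $0=e_0,e_1,\dots,e_{N'}=N$ and a
stable chain $(F_0,K_1,\dots,K_{N'},F_{N'})$ such that $F_\ell$ is the set of
deviators in $h_{e_\ell}$, and each member of $K_\ell$ has the same input in
$h_{e_{\ell-1}}$ and $h_{e_\ell}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each of the finitely many unstable chains of length at most $L$, fix an
assignment that has no response. By compactness, there is $\delta>0$ such
that, for each of these assignments, every choice of mixed actions violates
some equation in \eqref{eq:link} by more than $2\delta$.

Suppose the records are encoded by $\rho$ bits. A \emph{test} gives each
player $j$ a map from $\{0,1\}^\rho$ to $A^j$. A \emph{demand} specifies, for
each player, at most $L+1$ distinct records and an action for each of them.
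There are $2^{O(\rho)}$ demands, and a uniformly random test meets a given one
with probability at least $|A|^{-(L+1)}$. By a union bound, there is a list of
$O(\rho)$ tests such that every demand is met by one of them.

The protocol has $nL+1$ stages. In each stage, the players go through such a
list. For each test, every player applies his map to the record he held at the
start of the stage, and plays the resulting action for $R$ rounds. A stage
takes $O(\rho R)$ rounds and yields records of $O(\rho R)$ bits. This gives
the bound on the length.

A run with deviators $F$ is typical if, in every test, the empirical
distribution of observation profiles is within $\delta$ of $\gamma(x,z^{-F})$.
Here $z^{-F}$ is the honest action profile in the test, and $x$ is the
empirical distribution of the deviators' actions. For each $b\in B$, the
indicator of observing $b$, minus the probability of $b$ under the profile
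actually played, is a bounded martingale difference. The Azuma--Hoeffding
inequality and a union bound over the tests give~(a).

For (b), let each player partition the indices of the runs in which he is
honest, according to his current record. Records only grow, so his partition
only becomes finer, and it does so at most $L$ times. Hence there is a stage
during which no partition changes.

Join two indices if some player is honest in both runs and has the same record
in them at the start of this stage. Consecutive indices are joined. Take a
shortest path $e_0,\dots,e_{N'}$ from $0$ to $N$, and let $K_\ell$ be the set
of \emph{all} players who join $e_{\ell-1}$ and $e_\ell$. These players have
equal inputs in the two runs. It remains to show that the resulting chain is
stable.

Suppose not, and let $z_0,\dots,z_{N'}$ be the assignment fixed for it. Ask
each player $j\notin F_\ell$ to play $z_\ell^j$ on his record in $h_{e_\ell}$.
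These requests are consistent. Indeed, the path is shortest, so $j$ can have
equal records only in consecutive runs on it. In that case he belongs to the
link, and the assignment gives him equal actions. So the requests form a
demand, and some test of the stage meets it.

No partition changes during the stage, so the members of $K_\ell$ make the
same observations throughout this test in $h_{e_{\ell-1}}$ and $h_{e_\ell}$.
Their joint empirical distributions in the two runs are therefore equal. By
typicality, the deviators' empirical actions in the test satisfy all equations
\eqref{eq:link} up to $2\delta$. This contradicts the choice of~$\delta$.
\end{proof}

\subsection{Synthesis of detection schemes}

If the players used all their observations from the main phase as inputs, the
protocol would take longer than the main phase itself. They also lack a common
random source with which to select a sample. We let them sample independently,
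at a rate high enough for the samples to overlap.

\begin{proof}[Proof that (i) implies (ii) in Theorem~\ref{thm:detect}]
Fix $m$ and $\eps$. There are finitely many alibis of length at most $m$. By
(i) and compactness, there is $\delta'>0$ with the following property. For
every such alibi, say for player $i$, all mixed actions with $g^i(x_0)\ge\eps$
violate some equation \eqref{eq:link} for the assignment $(a,\dots,a)$ by more
than $2\delta'$.

After each round of the main phase, each player uses his fresh draw to
\emph{mark} the round with probability $\eta=1/\lceil T^{1/(2n)}\rceil$. His
input is the list of his marked rounds with his observations in them. If he
marks more than $2\eta T$ rounds, he uses a default input. Thus
$\lambda=O(\eta T\log T)$ bits suffice. The players then run the protocol of
Theorem~\ref{thm:reveal} with $L=m$ and $R=\lceil\log^2T\rceil$. It takes
$o(T)$ rounds and is atypical with probability $o(1)$.

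For a nonempty set $K$ of honest players and $b\in B^K$, let $N^K(b)$ count
the rounds that are marked by all members of $K$ and in which they
observe~$b$. Consider a run of the whole scheme with a single deviator $d$,
whose actions in the main phase have empirical distribution $x$. Call it
typical if its second phase is typical, no honest player marks more than
$2\eta T$ rounds, and
\begin{equation}\label{eq:sample}
 \Bigl\|\frac{N^K}{\eta^{|K|}T}-\gamma^K(x,a^{-d})\Bigr\|\le\delta'
 \qquad\text{for all nonempty }K\subseteq I\setminus\{d\}.
\end{equation}
The deviator chooses his action before the round is marked. So
$N^K(b)-\eta^{|K|}T\,\gamma^K(x,a^{-d})(b)$ is a sum of $T$ martingale
differences, each of variance at most $\eta^{|K|}$. By Chebyshev's inequality,
\eqref{eq:sample} fails with probability $O(1/(\eta^nT))=o(1)$, and the same
holds for the bound on the number of marks. For large $T$, the run is
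therefore typical with probability at least $1-\eps$, uniformly over all
informed deviations.

Form the adjacency graph on the typical runs of the whole scheme. Let $D_i(h)$
be the distance, possibly infinite, from $h$ to the runs whose deviator is
not~$i$. Player $j$ considers all typical runs $h'$ in which he is honest and
has his actual final record. He gives $i$ the minimum of $m$ and of the values
$D_i(h')$.

Suppose the actual run $h$ is typical, with deviator $i$. Then $D_k(h)=0$ for
$k\ne i$, which gives (D1). The runs considered by an honest player include
$h$ and are adjacent to it. So his grade of $i$ is $\min\{m,D_i(h)-1\}$ or
$\min\{m,D_i(h)\}$, which gives (D2).

For (D3), it suffices to show that $g^i(x)\ge\eps$ implies $D_i(h)>m$.
Otherwise, a path of length at most $m$ leads from $h$, through runs with
deviator~$i$, to a run with another deviator. Theorem~\ref{thm:reveal}(b)
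extracts from it an alibi for~$i$. The members of each link $K$ have equal
inputs on its two sides, so the counts $N^K$ are equal too. By
\eqref{eq:sample}, the deviators' empirical actions in the main phases satisfy
\eqref{eq:link} for $(a,\dots,a)$ up to $2\delta'$, with $x_0=x$. This
contradicts the choice of~$\delta'$.
\end{proof}

The grades have a direct epistemic meaning. Within the model of typical runs,
a player gives $i$ a grade of at least $r$, for $1\le r\le m$, exactly when he
knows that it is mutual knowledge of order $r-1$ among the honest players that
$i$ is the deviator.

The construction is effective. The constants $\delta$ and $\delta'$ are found
by linear programming, and the tests and grades by finite search. Together
with Lemma~\ref{lem:countdown} and periodic restarts, it yields finite-state
strategies that toss coins of rational bias.

\subsection{Byzantine agreement}

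We may also read $\gamma$ as a synchronous network, with arbitrary noise and
interference. Let $\mathcal F$ be a nonempty family of proper subsets of~$I$,
the possible sets of faulty players. In an \emph{agreement protocol}, each
player has an input bit and outputs a bit after a fixed number of rounds. The
protocol fails if two honest outputs differ, or if all honest inputs are equal
and an honest output differs from them. Its \emph{error} is the supremum of
the failure probability over all inputs, all $F\in\mathcal F$, and all
informed deviations of~$F$.

\begin{theorem}\label{thm:agree}
The following are equivalent, and they can be decided in time polynomial in
the table of $\gamma$.
\begin{enumerate}[(i)]
\item There are agreement protocols with arbitrarily small error.
\item There is an agreement protocol with error less than $1/3$.
\item There is no stable chain $(F_0,K_1,F_1,K_2,F_2)$ with
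$F_0,F_1,F_2\in\mathcal F$ and $K_1\cap K_2=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose such a chain exists. Give everybody input $0$ in world~$0$ and input
$1$ in world~$2$. In world~$1$, give input $0$ exactly to the members
of~$K_1$. Treating inputs as part of the strategies, apply
Lemma~\ref{lem:couple}. If the protocol succeeds in worlds $0$ and $2$, then
in world~$1$ the members of $K_1$ output $0$ and those of $K_2$ output~$1$. So
it always fails in one of the three worlds, and its error is at least $1/3$.

Now assume (iii), and run the protocol of Theorem~\ref{thm:reveal} with $L=2$
and $\lambda=1$. A player \emph{keeps} his input $b$ if his final record also
occurs in a typical run, with faulty set in $\mathcal F$, in which he is
honest and all honest inputs are~$b$. In a typical run with equal honest
inputs, all honest players keep them.

Moreover, in a typical run $h$, two honest players never keep different bits.
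Otherwise $h$ is adjacent to a typical run with all honest inputs $0$ and to
one with all honest inputs~$1$. Theorem~\ref{thm:reveal}(b) gives a stable
chain between these two runs, with equal inputs along its links. It cannot
have length one. So it has length two, and in $h$ the members of $K_1$ have
input $0$ and those of $K_2$ have input~$1$. The links are then disjoint,
contrary to~(iii).

We finish with the local coins of Ben-Or~\cite{BO83}. Every player who does
not keep his bit replaces it by a fair coin, tossed after the run. Following a
typical run, all honest bits are then equal with probability at
least~$2^{-n}$. Once equal, they are preserved by typical runs. Repeating the
procedure $M$ times and outputting the current bit gives error at most
$(1-2^{-n})^M+MCR^{2n+1}e^{-\kappa R}$. Choosing first $M$ and then $R$ large
proves~(i), which trivially implies~(ii).

Finally, there are at most $2^{5n}\le|A|^5$ chains to consider. Each has at
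most $|A|^3$ assignments, and each assignment requires one linear program.
\end{proof}

\section{The folk theorem}

As an example, consider five players $0,\dots,4$. Player $0$ chooses a set
$J\subseteq\{1,2\}$ of players to jam, and each other player chooses a bit.
Players $0$, $3$, and $4$ observe the whole profile. A player $j\in\{1,2\}$
observes the four bits if $j\notin J$. Otherwise he observes only his own bit
and the fact that he is jammed.

Here common knowledge is out of reach, for the same reason as in coordinated
attack~\cite{HM90}. Fix a pure strategy profile with outcome $\pi$. Let
$\pi(t_1,t_2)$ be the play in which player $0$ chooses the same sets as in
$\pi$, but adds $j$ to them from round $t_j$ on, while the others follow their
strategies. Player $1$ cannot distinguish $\pi(t,t)$ from $\pi(t,t+1)$, and
player $2$ cannot distinguish $\pi(t,t+1)$ from $\pi(t+1,t+1)$. After any
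number $T$ of rounds, $\pi(1,1)$ is thus connected to $\pi(T+1,T+1)$, which so
far agrees with $\pi$. Unless $\pi$ itself jams both players for ever, doing
so is a deviation that never becomes common knowledge. We will see that the
structure nevertheless supports the folk theorem.

Let $i\ne k$ be players, and let $K\subseteq I\setminus\{i,k\}$ be nonempty.
We say that $i$ and $k$ \emph{isolate} $K$ if, for all profiles $z$ and
$\bar z$ that agree on $K$, there are $x\in\Delta(A^i)$ and $y\in\Delta(A^k)$
with
\[
 \gamma^K(x,z^{-i})=\gamma^K(y,\bar z^{-k}).
\]
This means that the chain $(\{i\},K,\{k\})$ is stable. We say that $K$
\emph{identifies} $i$ and $k$ if, whenever $z=\bar z$, the only solution of
this equation is $x=z^i$, $y=z^k$. Both notions are symmetric in $i$ and~$k$.

\begin{theorem}\label{thm:folk}
Let $\gamma$ be a monitoring structure with at least three players, each
having at least two actions. Then $\gamma$ supports the undiscounted folk
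theorem against informed deviators if, and only if,
\begin{equation}\tag{$*$}\label{eq:cond}
 \text{whenever two players isolate a group, this group identifies them.}
\end{equation}
The condition is decidable in time polynomial in the table of $\gamma$. When
it holds, finite-state strategies that realise a given feasible and
individually rational payoff, to any given precision, can be constructed
effectively.
\end{theorem}

The contrast with Theorem~\ref{thm:hard} arises because \eqref{eq:cond}
concerns all profiles at once. This allows us to shorten alibis.

\begin{lemma}\label{lem:collapse}
Under \eqref{eq:cond}, an alibi for $i$ can cover only $a^i$ at a profile~$a$.
\end{lemma}

\begin{proof}
We use induction on the length $L$. For $L=1$ this is \eqref{eq:cond}. Let
$L\ge2$, and let $k$ be the last deviator. The last link forms a stable chain,
so $K_L$ identifies $i$ and $k$. Hence, for any assignment with $z_{L-1}=z_L$,
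every response has $x_{L-1}=z_{L-1}^i$.

Since $n\ge3$, we can choose $k'\ne i$ such that $K=K_{L-1}\setminus\{k'\}$ is
nonempty. Form a chain of length $L-1$ by keeping worlds $0,\dots,L-2$ and
appending the link $K$ and a world with deviator~$k'$.

Let $z_0,\dots,z_{L-1}$ be an assignment for the new chain. The coordinate
$z_{L-1}^{k'}$ is irrelevant to it, so we set it to $z_{L-2}^{k'}$. Appending
$z_L=z_{L-1}$ then gives an assignment for the original chain. In any response
to that assignment, the profile played in world $L-1$ is $z_{L-1}$. Player
$k'$ produces the same profile in the new last world by playing
$z_{L-1}^{k'}$. We obtain a response for the new chain with the same~$x_0$.

So the new chain is an alibi. The extension maps constant assignments to
constant assignments, so it covers everything that the original alibi covers.
The induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:folk}]
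If \eqref{eq:cond} holds, Lemma~\ref{lem:collapse} shows that every profile
satisfies condition (i) of Theorem~\ref{thm:detect}, for all gains. Detection
schemes can therefore be constructed, and Lemma~\ref{lem:countdown} applies
with $A_*=A$.

If \eqref{eq:cond} fails, then, after exchanging $i$ and $k$ if necessary, an
alibi of length one covers some $x\ne a^i$ at some profile $a$. Let $g^i(c)=1$
for $c\ne a^i$, and let all other gains be $0$. Theorem~\ref{thm:detect} gives
a payoff function for which $u(a)$ is individually rational but is not a
robust equilibrium payoff.

There are at most $n^22^n$ triples $(i,k,K)$. For each of them, isolation
amounts to at most $|A|^2$ linear feasibility problems. Identification amounts
to checking, for each $z$, that the minimum of $x(z^i)+y(z^k)$ over the
solutions is~$2$.
\end{proof}

The theorem has two consequences for the usual notions of equilibrium.

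\begin{corollary}\label{cor:ordinary}
\begin{enumerate}[(a)]
\item Under \eqref{eq:cond}, every feasible payoff that gives each player at
least his minmax level against independent mixed actions is an ordinary
equilibrium payoff of the undiscounted game.
\item A noiseless $\gamma$ satisfies \eqref{eq:cond} if, and only if, for
every payoff function, all feasible and individually rational vectors are pure
equilibrium payoffs.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let the triggered players in Lemma~\ref{lem:countdown} use mixed
minmax actions, drawn afresh in every round. An ordinary deviator does not see
these draws, so the bound for the punishment rounds holds in expectation. The
rest of the proof is unchanged.

For (b), note that against a pure profile and without noise, an informed
deviation only induces a distribution on action sequences, each of which is an
ordinary pure deviation. So pure equilibrium payoffs are robust, and
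\eqref{eq:cond} is necessary.

Conversely, assume \eqref{eq:cond}. Our strategies use random draws only for
sampling. We replace a player's sample by the first round of the main phase in
which his observation differs from the one expected under $a$, together with
that observation. His input is blank if there is no such round. This takes
$O(\log T)$ bits. We call a run typical if its second phase is typical, and
define the grades as before. Only (D3) needs a new argument.

If (D3) fails on a typical run, Theorem~\ref{thm:reveal}(b) again yields runs
along an alibi, with equal inputs on the links, such that the first run
departs from $a$ in the main phase. Let $t$ be the first round in which any of
these runs does so. All earlier observations are as expected, so equal inputs
imply equal observations in round $t$. The deviators' actions in this round
thus form a response to $(a,\dots,a)$, and one of them differs from~$a$. If it
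lies in the last world, the last link violates \eqref{eq:cond}. Otherwise, the
final segment starting at its world contradicts Lemma~\ref{lem:collapse}.
\end{proof}

Let us return to the example. A group containing $0$, $3$, or $4$ sees the
whole profile and identifies any two other players. A group
$K\subseteq\{1,2\}$ cannot be isolated. If $0\notin\{i,k\}$, take
$z^0=\{1,2\}$ and $\bar z^0=\emptyset$. If $i=0$, take $\bar z^0=\emptyset$,
and let $z$ and $\bar z$ differ in the bit of a player in
$\{3,4\}\setminus\{k\}$. So \eqref{eq:cond} holds, and the folk theorem is
valid even in pure strategies.

For a second example, let each player observe the actions of his neighbours in
an undirected graph. Then $i$ and $k$ isolate $K$ exactly when all neighbours
of $K$ lie in $K\cup\{i,k\}$. The group identifies them exactly when both have
a neighbour in it. Thus \eqref{eq:cond} says that the graph is two-connected,
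which is the criterion of Renault and Tomala~\cite{RT98}. The same reasoning
applies if each action is observed through independent noisy channels whose
matrices have linearly independent rows. In the beeping networks considered
in~\cite{BR17}, a silent node hears only whether some neighbour beeps. There,
any two neighbours of a node isolate it by beeping, and it does not identify
them, so \eqref{eq:cond} fails on every two-connected network.

\section{Conclusion}

Against an informed deviator, stable chains are the only obstruction to graded
detection, and graded detection is all that a grim trigger needs. The length
of the relevant chains governs the difficulty of the questions we considered.
One link decides the folk theorem, and two links decide Byzantine agreement.
For a single action profile under noise, no computable bound on the length
suffices.

The results concern stateless games and undiscounted Nash equilibria. They do
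not give exact equilibria at a fixed discount factor or sequentially rational
punishments, and we have made no attempt to keep the strategies small. Against
ordinary deviators, condition \eqref{eq:cond} is sufficient, but we have
proved it necessary only for pure strategies and noiseless monitoring. In
general, honest players can keep secrets from an ordinary deviator and use
them to authenticate their warnings. Finding the exact condition in that
setting remains open.

\end{document}
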